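\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\amin}{\mathrm{AUCPR}_{\mathrm{MIN}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{The Exact Achievable Region for Precision-Recall Areas\\ Across Class Skews, and Its Effect on Score Conversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The area under the precision-recall curve (AUCPR) of a model depends on the class skew at which it is measured.
Boyd, Santos Costa, Davis and Page determined which areas are achievable at one skew, and asked how scores can be transferred between skews.
We determine exactly which pairs of areas one model can achieve at any two skews.
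For any number of skews, we determine the achievable region for averaged scores and for models that are nowhere worse than random guessing.
It follows that no informative normalization of AUCPR is independent of skew.
We also give a linear rule for converting scores between skews and prove that it has the smallest possible worst-case error on the latter class of models.
\end{abstract}

\section{Introduction}

A model is often tested at one class skew and used at another. Negatives are downsampled to save computation, case-control studies enrich the positives, and a disease may be more common in one clinic than in the next. The ROC curve is unaffected by such a change, but the precision-recall (PR) curve and the area under it (AUCPR) can move a great deal. A reader who sees an AUCPR of 0.85 on balanced data would like to know what it guarantees when positives are rare.

\citet{boyd2012} showed that part of PR space cannot be reached. Their main theorem states that, when a proportion $\pi$ of the examples is positive, the smallest possible AUCPR is
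\begin{equation}\label{eq:boyd}
\amin(\pi)=1+\frac{(1-\pi)\ln(1-\pi)}{\pi}.
\end{equation}
They used this value to define a normalized score, AUCNPR, and found experimentally that it still varies widely with skew. They left open the problem of finding scores that are less sensitive to skew, or that can be converted between skews simply and accurately.

Later work has gone in two directions. The strongest refinement of Eq.~\eqref{eq:boyd} that we know of is due to \citet{mihelich2024}, who give the extreme values of AUCPR for a given area under the ROC curve (AUCROC), and conversely. Their bounds concern one skew at a time. The other direction starts from the complete curve, which can be recomputed at any skew \citep{hoiem2012,siblini2020,williams2021} or redrawn in other coordinates \citep{flach2015}. In this way \citet{brabec2020} showed by example that a change of skew can reverse the order of two models. To our knowledge, the set of scores that a model can have at several skews simultaneously has not been determined.

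We determine this set for every pair of skews. The interval $[\amin(\pi),1]$ of Boyd et al.\ is its projection onto one axis. One boundary comes from PR curves that are as flat as possible, and the other from rankings that consist of only three blocks of examples. For instance, an AUCPR of $0.851$ at a ratio of 1:1 is compatible with exactly the scores from $0.192$ to $0.733$ at 1:24. Eq.~\eqref{eq:boyd} gives only $[0.020,1]$, and even the best bounds that pass through AUCROC must allow all of $[0.070,0.916]$.

We then treat all skews at once. As a function of skew, the AUCPR of any model is a unique mixture of the AUCPRs of the flat curves. Together these results answer the question of Boyd et al.\ for scores based on AUCPR. No function of a single AUCPR is both informative and independent of skew, and at the skews met in practice, reducing the weight of the negatives can only increase AUCNPR. Scores at a few skews, however, can be converted accurately to another skew by an explicit linear rule.

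\section{Achievable and Unachievable Scores at Several Skews}

After fixing notation, we give an example of an unachievable pair of scores. Theorems~\ref{thm:region} and~\ref{thm:closed}, our main results, describe all achievable pairs. Theorem~\ref{thm:mixture} covers any number of skews.

For a skew $\pi\in(0,1)$, let $k=(1-\pi)/\pi$ be the number of negatives per positive. Similarly, $k'$ corresponds to $\pi'$ and $k_j$ to $\pi_j$. We describe a model by its false positive rate $g(r)$ at recall $r$. Thus a \emph{ranking} is a nondecreasing function $g:(0,1)\to[0,1]$, and we identify functions that agree almost everywhere. A finite test set gives a ranking through the interpolation of \citet{davis2006}. Every ranking is an almost everywhere limit of such rankings, so the definition amounts to allowing test sets of any size.

Changing the skew means changing the weights of the two classes while keeping $g$ fixed. The precision and the AUCPR of $g$ at skew $\pi$ are
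\[
p(r)=\frac{r}{r+kg(r)},\qquad A_\pi(g)=\int_0^1p(r)\dd r .
\]
By dominated convergence, $A_\pi$ is continuous under almost everywhere convergence of rankings. The best ranking, $g\equiv0$, has area 1. The worst ranking, $g\equiv1$, has the minimum PR curve $m(r)=r/(r+k)$ and area $\amin(\pi)$.

\begin{definition}
A tuple $(a_1,\dots,a_n)$ is \emph{achievable} at skews $(\pi_1,\dots,\pi_n)$ if one ranking $g$ satisfies $A_{\pi_j}(g)=a_j$ for every $j$.
\end{definition}

\subsection{Unachievable Pairs of Scores}

Suppose a model lists 60\% of the positives, then every negative, and then the remaining positives. Its AUCPR is $0.777$ at a ratio of 1:1 and $0.613$ at 1:24. A second model with constant precision $0.777$ at 1:1 has the same first score, but falls to $0.127$ at 1:24. We will see that these are the two extremes. The pair $(0.777,\,0.7)$ is therefore unachievable, although both entries are far above their minima of $0.307$ and $0.020$.

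Three families of rankings describe the extremes in general.
\begin{itemize}
\item The \emph{flat} rankings are $f_u(r)=\min(ur,1)$ for $0\le u\le\infty$, with $f_\infty\equiv1$. The precision of $f_u$ is $\max\{1/(1+ku),\,m(r)\}$, which is constant until it meets the minimum PR curve.
\item The \emph{split} rankings are $s_t(r)=\mathbf 1\{r>t\}$ for $0\le t\le1$. They list a fraction $t$ of the positives, all the negatives, and then the other positives.
\item The \emph{delayed} rankings are $d_\gamma(r)=\gamma$ for $0\le\gamma\le1$. They list a fraction $\gamma$ of the negatives, all the positives, and then the other negatives.
\end{itemize}
Integration gives
\begin{gather*}
A_\pi(f_u)=\begin{cases}\dfrac1{1+ku},&u\le1,\\[2ex]
1-\dfrac{k}{1+ku}-k\ln\dfrac{u(1+k)}{1+ku},&u>1,\end{cases}\\[1ex]
A_\pi(s_t)=1-k\ln\frac{1+k}{t+k},\qquad
A_\pi(d_\gamma)=1-k\gamma\ln\Bigl(1+\frac1{k\gamma}\Bigr),
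\end{gather*}
with limits taken at $u=\infty$ and $\gamma=0$. Each family joins the best ranking to the worst, and the area is continuous and strictly monotone along it. Hence each family has exactly one member with any given area $a\in[\amin(\pi),1]$, and its parameter depends continuously on $a$.

Fix a second skew $\pi'<\pi$. If $f_u$, $s_t$ and $d_\gamma$ are the members with area $a$ at skew $\pi$, put
\[
L(a)=A_{\pi'}(f_u),\qquad U(a)=\max\{A_{\pi'}(s_t),\,A_{\pi'}(d_\gamma)\}.
\]
Both functions are continuous and increase strictly from $\amin(\pi')$ to 1.

\begin{theorem}\label{thm:region}
Let $0<\pi'<\pi<1$. The pair $(a,b)$ is achievable at $(\pi,\pi')$ if and only if
\[
\amin(\pi)\le a\le1\qquad\text{and}\qquad L(a)\le b\le U(a).
\]
Moreover, $L(a)<U(a)$ whenever $\amin(\pi)<a<1$.
\end{theorem}

\begin{proof}
The condition on $a$ is necessary because $m\le p\le1$. A precision $p$ at skew $\pi$ becomes
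\[
\varphi(p)=\frac{kp}{kp+k'(1-p)}
\]
at skew $\pi'$, so $A_{\pi'}(g)=\int_0^1\varphi(p(r))\dd r$. Since $k'>k$, we have
$\varphi''(p)=2kk'(k'-k)/(kp+k'(1-p))^3>0$ on $[0,1]$.

\medskip\noindent\emph{Step 1: the lower bound.}
Take any $u$, let $q=1/(1+ku)$, and let $p_*=\max(q,m)$ be the precision of $f_u$. The precision $p$ of any ranking $g$ satisfies
\[
\varphi(p)-\varphi(p_*)\ge\varphi'(p_*)(p-p_*)\ge\varphi'(q)(p-p_*).
\]
The first inequality is convexity, and is strict unless $p=p_*$. The second holds because $p\ge m=p_*$ wherever $p_*>q$. Integrating,
\begin{equation}\label{eq:support}
A_{\pi'}(g)-A_{\pi'}(f_u)\ge\varphi'(q)\bigl(A_\pi(g)-A_\pi(f_u)\bigr),
\end{equation}
with equality only if $g=f_u$. Choosing $u$ with $A_\pi(f_u)=A_\pi(g)=a$ gives $A_{\pi'}(g)\ge L(a)$. For $0<t<1$ the ranking $s_t$ is not flat, which gives $L(a)<U(a)$.

\medskip\noindent\emph{Step 2: removing a block.}
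Suppose $g$ takes finitely many values. Draw $y=kg(r)$ as a staircase from $(0,0)$ to $(1,k)$. Its horizontal segments are blocks of positives and its vertical segments are blocks of negatives. We claim that a staircase with at least four segments can be replaced by one with fewer segments, the same $A_\pi$, and at least the same $A_{\pi'}$.

Choose four consecutive segments, running from $(r_0,y_0)$ to $(r_1,y_1)$. They are described by a point $(t,y)$ in the interior of $R=[r_0,r_1]\times[y_0,y_1]$, in one of two ways:
\begin{itemize}
\item[(H)] the first is horizontal, and the height is $y_0$ on $(r_0,t)$ and $y$ on $(t,r_1)$;
\item[(V)] the first is vertical, and the height is $y$ on $(r_0,t)$ and $y_1$ on $(t,r_1)$.
\end{itemize}
Let $(t,y)$ vary over $R$ with the rest of the staircase fixed. Both areas are continuous on $R$ and smooth in its interior. Maximize $A_{\pi'}$ over the compact set on which $A_\pi$ has its original value. On the boundary of $R$ one of the four segments disappears, so it suffices to show that no maximizer is interior.

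Suppose $(t,y)$ is an interior maximizer. Since $\partial_tA_\pi>0$, the level set of $A_\pi$ is a smooth curve near this point, and $J=A_{\pi'}-\lambda A_\pi$ is stationary there for some $\lambda$. We will show that the Hessian of $J$ is positive definite. Then $A_{\pi'}$ has a strict local minimum along the level curve, which is a contradiction.

Let $\psi(p)=\varphi(p)-\lambda p$, which is strictly convex, and define
\[
P(r,y)=\frac r{r+y},\qquad K(r,y)=\int_0^r\psi(P(x,y))\dd x,\qquad w(r,y)=\frac{\psi'(P(r,y))}{(r+y)^2}.
\]
For $y>0$ we have $K_r=\psi(P)$ and $K_y=-\int_0^rx\,w(x,y)\dd x$. Hence $K_{rr}=yw$ and $K_{ry}=-rw$. Because $K$ is homogeneous of degree one, $rK_{ry}+yK_{yy}=0$, and so $K_{yy}=r^2w/y$. The second derivative of $K$ in a direction $(\rho,\eta)$ is therefore
\begin{equation}\label{eq:hess}
\frac{w(r,y)}{y}\,(y\rho-r\eta)^2 .
\end{equation}
The formula $K_{rr}=yw$ also holds for $y=0$ and $r>0$, since $K(r,0)=r\psi(1)$.

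In case (H), $J=K(t,y_0)-K(t,y)+K(r_1,y)$ up to a constant. The equation $\partial_tJ=0$ says that $\psi$ takes equal values at the two points $P(t,y)<P(t,y_0)$. By strict convexity, $w(t,y)<0<w(t,y_0)$. The equation $\partial_yJ=0$ says that $\int_t^{r_1}x\,w(x,y)\dd x=0$. As $\psi'(P(x,y))$ increases strictly with $x$, this forces $w(r_1,y)>0$. By Eq.~\eqref{eq:hess}, the Hessian form of $J$ is
\[
y_0\,w(t,y_0)\,\rho^2-\frac{w(t,y)}{y}(y\rho-t\eta)^2+\frac{r_1^2\,w(r_1,y)}{y}\,\eta^2 .
\]

In case (V), $J=-K(r_0,y)+K(t,y)-K(t,y_1)$ up to a constant. Now $\partial_tJ=0$ gives $w(t,y_1)<0<w(t,y)$. The equation $\partial_yJ=0$ gives $\int_{r_0}^tx\,w(x,y)\dd x=0$, and hence $w(r_0,y)<0$. The Hessian form is
\[
-\frac{r_0^2\,w(r_0,y)}{y}\,\eta^2+\frac{w(t,y)}{y}(y\rho-t\eta)^2-y_1\,w(t,y_1)\,\rho^2 .
\]

In both cases the first term is nonnegative, and the other two are positive multiples of the squares of two independent linear forms. The Hessian is positive definite, and the claim follows.

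\medskip\noindent\emph{Step 3: the upper bound.}
Repeating Step 2 leaves at most three segments, that is, a split or a delayed ranking. Thus $A_{\pi'}(g)\le U(A_\pi(g))$ whenever $g$ takes finitely many values. For general $g$, apply this to $\lfloor ng\rfloor/n$, let $n\to\infty$, and use the continuity of $U$.

\medskip\noindent\emph{Step 4: the intermediate values.}
The case $a=1$ is trivial, so let $a<1$. Let $g_0$ and $g_1$ be rankings of area $a$ at skew $\pi$ that attain the lower and upper bounds. Put $g_\theta=(1-\theta)g_0+\theta g_1$ for $0\le\theta\le1$. Precision is convex in the false positive rate, so $A_\pi(g_\theta)\le a$. The function $A_\pi(\sigma g_\theta)$ is continuous in $(\sigma,\theta)\in[0,1]^2$, strictly decreasing in $\sigma$, and equal to 1 at $\sigma=0$. It therefore equals $a$ at a unique $\sigma(\theta)$, which is continuous in $\theta$ and has $\sigma(0)=\sigma(1)=1$. Along the rankings $\sigma(\theta)g_\theta$, the area at skew $\pi'$ takes every value in $[L(a),U(a)]$.
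\end{proof}

To pass from the smaller skew to the larger one, invert the bounds: the possible scores are $U^{-1}(b)\le a\le L^{-1}(b)$.

\subsection{The Achievable Region in Closed Form}

If $a\ge\pi$, so that the score is at least that of random guessing, the flat ranking has $u\le1$ and
\begin{equation}\label{eq:L}
L(a)=\frac{ka}{ka+k'(1-a)}.
\end{equation}
For the upper boundary we must compare split and delayed rankings. Let $e(\pi)=-\ln(1-\pi)-\pi-\pi^2$. We have $e(0)=0$, $e'(\pi)=\pi(2\pi-1)/(1-\pi)$, and $e(\pi)\to\infty$ as $\pi\to1$. So $e$ has a single root $\pi^*\approx0.684$ in $(0,1)$, and is negative before it and positive after it. The next theorem shows that split rankings suffice up to this skew, and in particular whenever positives are not the majority.

\begin{theorem}\label{thm:closed}
If $0<\pi'<\pi\le\pi^*$, then the split ranking attains $U(a)$, and
\begin{equation}\label{eq:U}
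U(a)=1-k'\ln\frac{1+k'}{k'-k+(1+k)\exp\bigl(-(1-a)/k\bigr)} .
\end{equation}
For every $\pi>\pi^*$, this formula fails for some $\pi'<\pi$ and some $a$.
\end{theorem}

\begin{proof}
Solving $A_\pi(s_t)=a$ gives $t=(1+k)\exp(-(1-a)/k)-k$, so the right side of Eq.~\eqref{eq:U} is $A_{\pi'}(s_t)$. At the two extreme values of $a$ the split and delayed rankings coincide. Otherwise $t,\gamma\in(0,1)$. For $\kappa>0$ define
\[
D(\kappa)=\gamma\ln\Bigl(1+\frac1{\kappa\gamma}\Bigr)-\ln\frac{1+\kappa}{t+\kappa}.
\]
Then $\kappa D(\kappa)$ is the area of $s_t$ minus that of $d_\gamma$ at a ratio of 1:$\kappa$. In particular $D(k)=0$, and we need the sign of $D(k')$.

With $\beta=\kappa+1+1/\kappa$, differentiation gives
\[
(1+\kappa)D'(\kappa)=\frac{1-t}{t+\kappa}-\frac{\gamma(1+\kappa)}{\kappa(1+\kappa\gamma)}
=\frac{1+\kappa}{t+\kappa}-\frac{1+\beta\gamma}{1+\kappa\gamma}.
\]
At a zero of $D$, the sign of $D'(\kappa)$ is therefore the sign of $\Delta_\kappa(\gamma)$, where
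\[
\Delta_\kappa(x)=x\ln\Bigl(1+\frac1{\kappa x}\Bigr)-\ln\frac{1+\beta x}{1+\kappa x}.
\]
Using $1+\beta=(1+\kappa)^2/\kappa$, we find $\Delta_\kappa(0+)=\Delta_\kappa(1)=0$ and
\[
\Delta_\kappa'(1)=\ln\Bigl(1+\frac1\kappa\Bigr)-\frac1{1+\kappa}-\frac1{(1+\kappa)^2}=e\Bigl(\frac1{1+\kappa}\Bigr).
\]
Furthermore,
\[
x(1+\kappa x)^2(1+\beta x)^2\,\Delta_\kappa''(x)=x(\beta-\kappa)(\beta+\kappa+2\beta\kappa x)-(1+\beta x)^2 .
\]
The right side has degree at most two in $x$. It equals $-1$ at $x=0$ and $(1+\kappa)^2$ at $x=1$. Hence, for some $x_0\in(0,1)$, the function $\Delta_\kappa$ is strictly concave on $(0,x_0)$ and strictly convex on $(x_0,1)$.

Let $\pi\le\pi^*$ and $\kappa\ge k$. Then $\Delta_\kappa'(1)\le0$. Convexity gives $\Delta_\kappa>0$ on $[x_0,1)$, and concavity then gives $\Delta_\kappa>0$ on $(0,x_0]$. Thus $D'>0$ at every zero of $D$ in $[k,\infty)$. So $D$ is positive just after $k$. It stays positive, because a first later zero would have $D'\le0$. Hence $D(k')>0$.

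If $\pi>\pi^*$, then $\Delta_k'(1)>0$, so $\Delta_k(\gamma)<0$ for some $\gamma$ near 1. For $a=A_\pi(d_\gamma)$ we get $D(k)=0$ and $D'(k)<0$. The delayed ranking then has the larger area for $k'$ slightly above $k$.
\end{proof}

Split rankings are far from the behavior of a calibrated model, whose ROC curve is concave. In our notation, a concave ROC curve means that $g$ is convex with $g(0+)=0$. The region for these models has its own upper boundary, given by the rankings $h_t(r)=\max(r-t,0)/(1-t)$, with $h_1\equiv0$. They list a fraction $t$ of the positives and then guess at random. Their area
\[
A_\pi(h_t)=t+\frac{(1-t)^2}{1+k-t}+\frac{kt(1-t)}{(1+k-t)^2}\ln\frac{1+k}{t}
\]
increases continuously and strictly from $\pi$ to 1 as $t$ runs from 0 to 1. The proof below is the single-crossing argument of \citet{karlin1963}.

\begin{theorem}\label{thm:concave}
Let $0<\pi'<\pi<1$. A ranking with a concave ROC curve can achieve $(a,b)$ if and only if $\pi\le a\le1$ and $L(a)\le b\le A_{\pi'}(h_t)$, where $A_\pi(h_t)=a$.
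\end{theorem}

\begin{proof}
For such a ranking $g(r)/r$ is nondecreasing and at most 1. So $p$ is nonincreasing and at least $\pi$, and $a\ge\pi$. We may assume $a<1$. The difference $g-h_t$ is nonnegative on $(0,t]$, is convex on $(t,1)$, and has a nonpositive limit at 1. It is therefore nonnegative before some $r^*\in[0,1]$ and nonpositive after it. If $p_*$ is the precision of $h_t$, then $p_*-p$ has the same sign pattern. Since $p$ is nonincreasing,
\[
\varphi(p_*)-\varphi(p)\ge\varphi'(p)(p_*-p)\ge\varphi'(p(r^*))(p_*-p),
\]
where $p(r^*)$ is a one-sided limit if $r^*$ is an endpoint. Integrating gives $b\le A_{\pi'}(h_t)$. The lower bound comes from Theorem~\ref{thm:region}. Both $h_t$ and $f_u$ with $u\le1$ have concave ROC curves, and Step 4 of that theorem preserves this property, so every intermediate value occurs.
\end{proof}

\subsection{Any Number of Skews}

Eq.~\eqref{eq:boyd} compares every ranking with the single flat ranking $f_\infty$. Using the whole flat family turns that inequality into an identity, valid at all skews simultaneously. We call a ranking \emph{nowhere worse than random} if $g(r)\le r$ for all $r$.

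\begin{theorem}\label{thm:mixture}
For every ranking $g$ there is a unique probability measure $\nu$ on $[0,\infty]$ such that
\begin{equation}\label{eq:mixture}
A_\pi(g)=\int A_\pi(f_u)\dd\nu(u)\qquad\text{for all }\pi\in(0,1).
\end{equation}
The measures that arise from rankings nowhere worse than random are exactly the probability measures on $[0,1]$.
\end{theorem}

\begin{proof}
For $v\ge0$ let $T_g(v)=|\{r\in(0,1):g(r)>vr\}|$, where $|\cdot|$ is Lebesgue measure. This is the tail function of $g(r)/r$ for uniform $r$, so
\begin{equation}\label{eq:tail}
1-A_\pi(g)=\int_0^\infty\frac{k\,T_g(v)}{(1+kv)^2}\dd v .
\end{equation}
For $v\ge1$, substituting $y=vr$ and using $g\le1$ gives
\[
v\,T_g(v)=|\{y\in(0,1):g(y/v)>y\}| .
\]
This is nonincreasing in $v$ because $g$ is nondecreasing. Hence $\max(1,v)\,T_g(v)$ is nonincreasing and right-continuous on $[0,\infty)$, with values in $[0,1]$. It therefore equals $\nu((v,\infty])$ for a probability measure $\nu$ on $[0,\infty]$. For a flat ranking, $T_{f_u}(v)=\mathbf 1\{u>v\}/\max(1,v)$. Thus $T_g=\int T_{f_u}\dd\nu(u)$, and Eq.~\eqref{eq:mixture} follows from Eq.~\eqref{eq:tail} and Fubini's theorem.

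For uniqueness, let $\nu$ be any measure satisfying Eq.~\eqref{eq:mixture}, and let $V$ be a random variable with tail function $\nu((v,\infty])/\max(1,v)$. Then $A_\pi(g)=\mathbb E[1/(1+kV)]$. Write $X=V/(1+V)$. The derivatives in $k$ at $k=1$ determine $\mathbb E[X^j(1-X)]$ for every $j\ge0$, and hence all moments of $X$. As $X$ is bounded, these determine its law, and so they determine $\nu$.

If $g(r)\le r$ for all $r$, then $T_g(1)=0$ and $\nu$ is supported on $[0,1]$. Conversely, let $Q$ be the nondecreasing quantile function of a probability measure $\nu$ on $[0,1]$. Then $g(r)=rQ(r)$ is a ranking with $g(r)\le r$, and $A_\pi(g)=\int(1+ku)^{-1}\dd\nu(u)$.
\end{proof}

\begin{corollary}\label{cor:hull}
Fix skews $\pi_1,\dots,\pi_n$ and let $\Gamma(u)=(A_{\pi_1}(f_u),\dots,A_{\pi_n}(f_u))$. The weighted averages of achievable tuples form exactly the convex hull of $\Gamma([0,\infty])$. The tuples achieved by single rankings nowhere worse than random form exactly the convex hull of $\Gamma([0,1])$.
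\end{corollary}

\begin{proof}
The convex hull of a compact subset of $\mathbb R^n$ is the set of means of probability measures on that subset. Apply Theorem~\ref{thm:mixture}, and note that each $\Gamma(u)$ is itself achievable.
\end{proof}

In particular, a linear inequality among AUCPRs at any skews holds for all rankings if and only if it holds for the flat rankings.

\section{Metrics and Conversions that Account for Skew}

The most convenient remedy for dependence on skew would be a normalization that gives each model the same score at every skew. Theorem~\ref{thm:region} rules this out, even for two fixed skews and arbitrary normalizing functions.

\begin{corollary}\label{cor:nonorm}
Let $\pi'<\pi$. If functions $F$ and $G$ satisfy $F(A_\pi(g))=G(A_{\pi'}(g))$ for every ranking $g$, then $F$ is constant on $(\amin(\pi),1)$.
\end{corollary}

\begin{proof}
Given $a$ in this interval, choose $b$ with $L(a)<b<U(a)$. By continuity, $(\tilde a,b)$ is achievable for every $\tilde a$ near $a$, so $F(\tilde a)=G(b)$. A locally constant function on an interval is constant.
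\end{proof}

The normalization of \citet{boyd2012} is
\[
\mathrm{AUCNPR}_\pi(g)=\frac{A_\pi(g)-\amin(\pi)}{1-\amin(\pi)} .
\]
In each of their downsampling experiments it was higher on the downsampled test set than on the original one. The next result shows that this direction is forced.

\begin{corollary}\label{cor:aucnpr}
If $0<\pi'<\pi\le\pi^*$, then $\mathrm{AUCNPR}_{\pi'}(g)<\mathrm{AUCNPR}_\pi(g)$ for every ranking other than the best and the worst.
\end{corollary}

\begin{proof}
We have $\partial_tA_\pi(s_t)=k/(t+k)$. By Theorem~\ref{thm:closed}, $U'(a)=k'(t+k)/(k(t+k'))$, which increases strictly with $t$ and hence with $a$. So, except at its endpoints, $U$ lies strictly below the chord from $(\amin(\pi),\amin(\pi'))$ to $(1,1)$. That chord is the set on which the two normalized scores are equal.
\end{proof}

Although one score does not determine another, a few scores nearly do. Suppose AUCPR is reported at skews $\pi_1,\dots,\pi_n$ and wanted at $\pi_0$, where all $n+1$ skews are distinct. For $0\le j\le n$ put
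\[
z_j=\sqrt{\pi_j},\qquad
W_j=\prod_{\substack{0\le l\le n\\ l\ne j}}\frac{z_j+z_l}{z_j-z_l},\qquad
N_j=\frac{A_{\pi_j}(g)-\pi_j}{1-\pi_j}.
\]
We propose the conversion
\begin{equation}\label{eq:rule}
\widehat A=\pi_0+\frac{1-\pi_0}{W_0}\Bigl(\frac12-\sum_{j=1}^nW_jN_j\Bigr).
\end{equation}
Its analysis uses two classical tools, Chebyshev rational functions with prescribed poles and the alternation argument \citep[see][]{borwein1995}. We derive the facts we need.

\begin{theorem}\label{thm:convert}
Every ranking $g$ that is nowhere worse than random satisfies
\[
|\widehat A-A_{\pi_0}(g)|\le E:=\frac{1-\pi_0}{2}\prod_{j=1}^n\frac{|\sqrt{\pi_j}-\sqrt{\pi_0}|}{\sqrt{\pi_j}+\sqrt{\pi_0}} .
\]
No function of $A_{\pi_1}(g),\dots,A_{\pi_n}(g)$, linear or not, has a smaller worst-case error on these rankings.
\end{theorem}

\begin{proof}
Let $B(\zeta)=\prod_{j=0}^n(\zeta+z_j)/(\zeta-z_j)$. Comparing the residues at the simple poles $\pm z_j$ and the values at infinity gives
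\[
\frac{B(\zeta)+B(-\zeta)}2=1+\sum_{j=0}^n\frac{2W_jz_j^2}{\zeta^2-z_j^2}.
\]
At $\zeta=\mathrm i\tau$ with $\tau>0$, the $j$th factor of $B$ is $\exp(-2\mathrm i\arctan(z_j/\tau))$. Therefore
\begin{equation}\label{eq:sin}
\sum_{j=0}^nW_j\frac{z_j^2}{z_j^2+\tau^2}=\sin^2\Bigl(\sum_{j=0}^n\arctan\frac{z_j}\tau\Bigr),
\end{equation}
and this extends to $\tau\in[0,\infty]$ by continuity.

At recall $r$, let $u=g(r)/r\in[0,1]$ and $\tau^2=u/(1-u)$. The precision at skew $\pi_j$ is $p_j=1/(1+k_ju)$, and
\[
\frac{p_j-\pi_j}{1-\pi_j}=\frac{z_j^2}{z_j^2+\tau^2}.
\]
Integrating Eq.~\eqref{eq:sin} over $r$ gives $0\le\sum_{j=0}^nW_jN_j\le1$. The error of Eq.~\eqref{eq:rule} is thus at most $(1-\pi_0)/(2|W_0|)=E$.

As $u$ runs from 0 to 1, the angle in Eq.~\eqref{eq:sin} falls continuously from $n+1$ right angles to zero. So there are points $0=u_0<\dots<u_{n+1}=1$ at which the right side alternates between 0 and 1. Put
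\[
\alpha_l=\frac{\prod_{j=1}^n(1+k_ju_l)}{\prod_{i\ne l}(u_l-u_i)},\qquad 0\le l\le n+1 .
\]
These numbers alternate in sign. A divided difference of order $n+1$ vanishes on polynomials of degree at most $n$, so
\[
\sum_l\alpha_l=0\qquad\text{and}\qquad\sum_l\frac{\alpha_l}{1+k_ju_l}=0\quad(1\le j\le n).
\]
The positive and negative parts of $\sum_l\alpha_l\delta_{u_l}$ thus have equal mass. Normalize them to probability measures. By Theorem~\ref{thm:mixture}, these arise from two rankings nowhere worse than random, and the two rankings have equal scores at $\pi_1,\dots,\pi_n$. The sum $\sum_{j=0}^nW_jN_j$ is 0 for one and 1 for the other, so their scores at $\pi_0$ differ by $2E$. Any conversion errs by at least $E$ on one of them.
\end{proof}

A similar rule applies to arbitrary rankings. Take $z_j=k_j^{-1/2}$ and $\tau^2=g(r)/r$ in Eq.~\eqref{eq:sin}, with $W_j$ recomputed from these $z_j$. The fractions on the left are then the precisions themselves, so $0\le\sum_jW_jA_{\pi_j}(g)\le1$. Setting this sum to $1/2$ estimates $A_{\pi_0}(g)$ to within
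\[
\frac12\prod_{j=1}^n\frac{|\sqrt{k_j}-\sqrt{k_0}|}{\sqrt{k_j}+\sqrt{k_0}} .
\]
We do not claim that this second bound is optimal.

\section{Discussion and Recommendations}

When the full curve is available, it should be recomputed at the skew of interest, as \citet{brabec2020} and \citet{williams2021} advise. When only a table will be published, we recommend reporting AUCPR at a few widely spaced skews. For a target of $\pi_0=0.04$, the optimal error in Theorem~\ref{thm:convert} is $0.268$ from a score at $0.5$ alone, and $0.020$ from scores at $0.5$, $0.1$ and $0.01$. A single reported score should be converted to an interval. We now consider four settings in which this matters.

\subsection{Downsampling}

Table~\ref{tbl:down} applies Eqs.~\eqref{eq:L} and~\eqref{eq:U} to the UW-CSE experiment of \citet{boyd2012}. In every row the upper bound is below the downsampled score, so the drops they observed were to be expected of any model.

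\begin{table}[ht]
\centering
\caption{AUCPR on downsampled and original (1:24) test sets, as reported by \citet{boyd2012}, and the range at 1:24 implied by the downsampled score. Eq.~\eqref{eq:boyd} alone gives $[0.020,1]$ in every row.}
\label{tbl:down}
\medskip
\begin{tabular}{|c|c|c|c|}
\hline
Ratio & Downsampled & Achievable at 1:24 & Observed at 1:24\\\hline
1:1 & 0.851 & $[0.192,\ 0.733]$ & 0.330\\
1:2 & 0.740 & $[0.192,\ 0.646]$ & 0.329\\
1:3 & 0.678 & $[0.208,\ 0.606]$ & 0.343\\
1:4 & 0.701 & $[0.281,\ 0.652]$ & 0.314\\
1:5 & 0.599 & $[0.237,\ 0.552]$ & 0.334\\
1:10 & 0.383 & $[0.205,\ 0.360]$ & 0.258\\\hline
\end{tabular}
\end{table}

The table is an illustration, because our theorems assume that $g$ is fixed. This holds exactly when a class is reweighted or replicated, whereas random subsampling also introduces sampling error. Since $L$ and $U$ are increasing, a confidence interval $[a_-,a_+]\subseteq[\amin(\pi),1]$ for the population score at $\pi$ gives the interval $[L(a_-),U(a_+)]$ at $\pi'$, with at least the same coverage. See \citet{jiang2026} for confidence intervals at a fixed skew.

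\subsection{Conversion through AUCROC}

AUCROC, which equals $1-\int_0^1g$, does not depend on skew. One could therefore use bounds of the kind given by \citet{mihelich2024} twice, first to bound AUCROC from the score at $\pi$ and then to bound the score at $\pi'$ from AUCROC. For $\pi\le\pi^*$ and every $a\in(\amin(\pi),1)$, this route is strictly weaker than Theorem~\ref{thm:region} at both ends, even if each of its two steps is sharp.

To see this, let $f_u$ and $s_t$ have area $a$. The AUCROC of $s_t$ is $t$; call that of $f_u$ $x$. Then
\[
1-a=\int_0^1\frac{kf_u}{r+kf_u}\dd r>\int_0^1\frac{kf_u}{r+k}\dd r\ge\int_x^1\frac{k}{r+k}\dd r=1-A_\pi(s_x).
\]
The second inequality holds because $0\le f_u\le1$, $\int f_u=1-x$, and $k/(r+k)$ is decreasing. Hence $x>t$. The route must allow both values of AUCROC. It therefore allows $s_x$, which scores above $U(a)$ at $\pi'$, and the flat ranking with AUCROC $t$, which scores below $L(a)$.

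In the first row of Table~\ref{tbl:down}, $t=0.723$ and $x=0.912$, and the route must allow $[0.070,0.916]$. Assuming a concave ROC curve does not close the gap in this example. The same comparison with the rankings $h_t$ shows that the route must then allow $[0.089,0.846]$, while Theorem~\ref{thm:concave} gives $[0.192,0.618]$.

\subsection{Comparing Models}

Theorem~\ref{thm:region} says exactly when the reversals found by \citet{brabec2020} can occur. Scores $a_1>a_2$ at skew $\pi$ guarantee that the first model is still strictly better at $\pi'<\pi$ if and only if $L(a_1)>U(a_2)$. This can require a large margin. To be certain of beating, at 1:24, a model that scores $0.851$ at 1:1, another model must score above roughly $0.985$ at 1:1.

\subsection{Aggregation}

Suppose scores are averaged over folds or tasks that are all evaluated at the same two skews $\pi'<\pi\le\pi^*$. Eq.~\eqref{eq:support} is linear in the scores, so the mean scores still satisfy $b\ge L(a)$. The upper bound does not survive averaging, since $U$ is strictly convex. Its exact replacement is the chord in the proof of Corollary~\ref{cor:aucnpr}, which is attained by averaging the best and worst rankings. Upper bounds should therefore be computed for each fold first and averaged afterwards.

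\section{Conclusion}

We have extended the minimum AUCPR of \citet{boyd2012} to an exact description of the scores that one model can have at two skews. For any number of skews we have described the region for averaged scores and for models nowhere worse than random, and for the latter we have found an optimal conversion between skews. For a single unrestricted model at three or more skews, Corollary~\ref{cor:hull} gives the convex hull of the achievable region, and the exact shape of that region remains open.

\end{document}
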